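# A Short Proof of the Eigenvalue Equation of Slow Feature Analysis for Transformation-Invariant Input Statistics

Claude

*Autonomous unpublished manuscript*

**Sprekeler and Wiskott (2011) studied slow feature analysis for inputs obtained by moving static templates with a Lie group. If the input statistics are invariant under the group and the velocities are independent of the current input, the optimal functions, when they exist, solve an eigenvalue equation in which the templates do not appear. We give a shorter proof under the same regularity assumptions. One substitution in a finite difference replaces the operator calculus. The argument also applies to discrete frames, for closed invariant function spaces, and it yields the known translation-invariant eigenfunctions for complex cells without computing a generator.**

## 1 Introduction

Complex cells in primary visual cortex are selective for the orientation and spatial frequency of a grating and largely indifferent to its phase. Berkes and Wiskott (2005) obtained model cells of this kind by training slow feature analysis (SFA) on translated, rotated, and zoomed images. Replacing natural images by colored noise made little difference, whereas the choice of transformations mattered a great deal. Why should a learning rule be so insensitive to the images it is shown?

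Sprekeler and Wiskott (2011) answered this question for invariant input statistics and velocities that are independent of the input. Their main result identifies the optimal functions with the lowest eigenfunctions of an operator $\mathcal D$ that is determined by the transformations and the second moments of their velocities. Their proof represents the group by orthogonal operators, shows that the generators are anti-self-adjoint, rewrites the objective in a chain of operator identities, deduces that $\mathcal D$ is self-adjoint, and then cites the variational theory of eigenvalues.

We know of no other proof at this level of generality, but there are related results. Franzius, Sprekeler, and Wiskott (2007) derived an eigenvalue equation for unrestricted functions of a finite-dimensional variable with a probability density. In discrete time, SFA has been linked to graph Laplacians (Sprekeler, 2011) and to Markov chains averaged with their time reversals (Böhmer, Grünewälder, Shen, Musial, & Obermayer, 2013; Seabrook & Wiskott, 2024; Schüler, Seabrook, & Wiskott, 2025; for this averaging, see Fill, 1991). The operators in these studies generally depend on the input distribution.

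We borrow the discrete point of view. For invariant statistics, a step $S$ is reversed by the step $S^{-1}$, whatever the distribution. Consequently, the main result of Sprekeler and Wiskott follows from summation by parts, a standard tool for random walks on groups (for background, see Saloff-Coste, 2001), and the classical variational argument (Courant & Hilbert, 1989). Neither tool is new, and we carry out both in full.

Section 2 states the optimization problem. Section 3 contains the proof, and section 4 applies the same approach to receptive fields.

## 2 Slow Feature Analysis

Let $\mathbf x(t)$ be the input signal, and let $\langle\cdot\rangle$ denote the average over all trials and times. Let $\mathcal F$ be a real vector space, of finite or infinite dimension, of square-integrable functions of the input. It carries the scalar product $(f,g)=\langle f(\mathbf x)g(\mathbf x)\rangle$, with functions identified if they agree almost everywhere. We write $\mathcal F_0$ for the subspace of functions with zero mean and $\dot g$ for the time derivative of $g(\mathbf x(t))$.

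A *solution of SFA* (Wiskott & Sejnowski, 2002) is a sequence $g_1,\dots,g_J$ in which each $g_j$ minimizes

$$\Delta(g)=\langle \dot g^2\rangle \tag{2.1}$$

among all $g\in\mathcal F_0$ with

$$(g,g)=1\qquad\text{and}\qquad (g_i,g)=0\quad\text{for all } i<j. \tag{2.2}$$

## 3 Theory

### 3.1 Assumptions and Notation

*3.1.1 Transformations and Velocities.* Each trial has the form $\mathbf x(t)=T(t)\mathbf x^\mu$, where $\mathbf x^\mu$ is a template and $T(t)$ is a differentiable curve in a Lie group that acts on the inputs. The transformation $T(t+h)T(t)^{-1}$ carries the present input to the input at time $t+h$. Its derivative at $h=0$ is the *velocity* $v$, with components $v_\alpha$ in a fixed basis of the Lie algebra. The *generators* are defined by letting $(G_\alpha g)(\mathbf x)$ be the derivative of $S\mapsto g(S\mathbf x)$ at the identity, in the direction of the $\alpha$th basis vector. By the chain rule,

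$$\dot g=\sum_\alpha v_\alpha\,(G_\alpha g)(\mathbf x). \tag{3.1}$$

*3.1.2 Assumptions.* Theorems 1 and 2 rest on three assumptions.

1. **Invariance.** For each group element $S$, the inputs $S\mathbf x$ and $\mathbf x$ have the same distribution.
2. **Independence.** The velocity $v$ is independent of the current input $\mathbf x$ and has finite second moments. We write $\langle\cdot\rangle_{\mathbf x}$ and $\langle\cdot\rangle_v$ for the separate averages.
3. **Regularity.** The transformations and generators map $\mathcal F$ into itself. For $g\in\mathcal F$, the map $S\mapsto g(S\mathbf x)$ is differentiable, both pointwise and in mean square.

These are the assumptions of Sprekeler and Wiskott (2011). The first is stated in their section 3.1.3, and the second is what splits the average in their equation 3.23. They use the third when they treat generators as operators on $\mathcal F$ and differentiate inside the scalar product. The group need not be compact or commutative, and the velocities may be correlated and have nonzero mean.

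*3.1.3 Uniform Motion.* According to equation 3.1, $\dot g$ depends only on the current input and velocity. We can therefore evaluate it along the uniform motion $h\mapsto S_h\mathbf x$, where $S_h=\exp(hv)$ and $S_h^{-1}=S_{-h}$. Let $\mathcal Dg$ be minus the mean acceleration of the output under this motion. Applying equation 3.1 twice gives

$$(\mathcal Dg)(\mathbf x):=-\Big\langle \frac{\mathrm d^2}{\mathrm dh^2}\,g(S_h\mathbf x)\Big|_{h=0}\Big\rangle_v=-\sum_{\alpha,\beta}\langle v_\alpha v_\beta\rangle\,(G_\alpha G_\beta g)(\mathbf x), \tag{3.2}$$

so $\mathcal D$ is the operator of Sprekeler and Wiskott.

### 3.2 The Slowness Objective by Summation by Parts

Consider first a movie that runs in a loop, with outputs $y_1,\dots,y_n$. Shifting the cyclic summation index shows that

$$\sum_i (y_{i+1}-y_i)^2=-\sum_i y_i\,(y_{i+1}-2y_i+y_{i-1}).$$

Invariance permits the same shift in an average over the training data.

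**Theorem 1.** *Under assumptions 1 to 3, all $f,g\in\mathcal F$ satisfy*

$$\langle\dot f\dot g\rangle=(f,\mathcal Dg). \tag{3.3}$$

*In particular, $\Delta(g)=(g,\mathcal Dg)$ and $(f,\mathcal Dg)=(\mathcal Df,g)$. Moreover, $\mathcal Dg$ has zero mean.*

**Proof.** Fix a group element $S$. By invariance, we may substitute $S^{-1}\mathbf x$ for $\mathbf x$, so that

$$\big\langle f(S\mathbf x)\,[g(S\mathbf x)-g(\mathbf x)]\big\rangle_{\mathbf x}=\big\langle f(\mathbf x)\,[g(\mathbf x)-g(S^{-1}\mathbf x)]\big\rangle_{\mathbf x}.$$

Subtracting $\langle f(\mathbf x)[g(S\mathbf x)-g(\mathbf x)]\rangle_{\mathbf x}$ from both sides gives

$$\big\langle [f(S\mathbf x)-f(\mathbf x)]\,[g(S\mathbf x)-g(\mathbf x)]\big\rangle_{\mathbf x}=-\big\langle f(\mathbf x)\,[g(S\mathbf x)-2g(\mathbf x)+g(S^{-1}\mathbf x)]\big\rangle_{\mathbf x}. \tag{3.4}$$

For fixed $v$, put $S=S_h$, divide by $h^2$, and let $h\to0$. The first and second difference quotients converge in mean square to the first and second derivatives, so the limit passes inside the averages. Averaging the result over the independent variable $v$ gives equation 3.3, whose left side is symmetric in $f$ and $g$. The same calculation with $f=1$ gives $\langle\mathcal Dg\rangle=0$. ∎

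### 3.3 The Eigenvalue Equation

We can now identify the optimal functions. Eigenvalues refer to $\mathcal D$ on $\mathcal F_0$ and are counted with multiplicity.

**Theorem 2.** *Suppose that assumptions 1 to 3 hold and that SFA has a solution. Then its solutions are exactly the orthonormal sequences $g_1,\dots,g_J$ in $\mathcal F_0$ with*

$$\mathcal Dg_j=\Delta_j g_j, \tag{3.5}$$

*where $\Delta_1\le\dots\le\Delta_J$ are the $J$ smallest eigenvalues. In addition, $\Delta(g_j)=\Delta_j$.*

**Proof.** Let $g_1,\dots,g_J$ be a solution, and set $\Delta_j=\Delta(g_j)$. These numbers are nondecreasing because the constraints accumulate.

Suppose that equation 3.5 holds for all indices $i<j$. The residual $r=\mathcal Dg_j-\Delta_jg_j$ lies in $\mathcal F_0$. It is orthogonal to each earlier $g_i$, since $(g_i,\mathcal Dg_j)=(\mathcal Dg_i,g_j)=0$. Thus $g=g_j-\varepsilon r$, once normalized, competes with $g_j$, and

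$$0\le (g,\mathcal Dg)-\Delta_j(g,g)=-2\varepsilon\,(r,r)+O(\varepsilon^2).$$

Taking $\varepsilon>0$ small forces $r=0$. This proves equation 3.5 by induction.

No eigenvalue $\lambda<\Delta_J$ has been skipped. If its eigenspace were not spanned by the $g_j$ it contains, it would contain a unit vector orthogonal to them. By the symmetry of $\mathcal D$, this vector would also be orthogonal to the other $g_j$. It would then be an admissible function slower than $g_J$.

Conversely, let $e_1,\dots,e_J\in\mathcal F_0$ be orthonormal eigenfunctions with these eigenvalues. Given $j$, let $k$ be the first index with $\Delta_k=\Delta_j$. Both $e_1,\dots,e_{k-1}$ and $g_1,\dots,g_{k-1}$ span the sum of the eigenspaces below $\Delta_j$. Every competitor of $e_j$ is therefore a competitor of $g_k$, and its $\Delta$-value is at least $\Delta_k=\Delta(e_j)$. ∎

Theorems 1 and 2 together are the main result of Sprekeler and Wiskott (2011, equations 3.27–3.29). On a given space $\mathcal F$, equation 3.5 involves only the transformations and the moments $\langle v_\alpha v_\beta\rangle$. The templates enter only through the orthonormalization within each eigenspace and through the zero-mean constraint, which is automatic for nonzero eigenvalues. The existence of a solution, which the original article takes for granted, is discussed in section 5.2.

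### 3.4 Discrete Frames

Simulations use differences between frames instead of derivatives. To treat them, we omit the limit $h\to0$.

**Corollary.** *Let the frame following $\mathbf x$ be $S\mathbf x$, where $S$ is drawn independently of $\mathbf x$ from any group that acts measurably and preserves the input distribution. Let $\mathcal F$ be closed in mean square and invariant under the group. Then the conclusion of theorem 2 holds for the objective $\langle[g(S\mathbf x)-g(\mathbf x)]^2\rangle$, whenever a solution exists, with $\mathcal D$ replaced by*

$$(\mathcal Lg)(\mathbf x)=\big\langle 2g(\mathbf x)-g(S\mathbf x)-g(S^{-1}\mathbf x)\big\rangle_S. \tag{3.6}$$

**Proof.** By Fubini's theorem, $\mathcal Lg$ is orthogonal to every square-integrable function that is orthogonal to $\mathcal F$. Hence $\mathcal Lg\in\mathcal F$. Averaging equation 3.4 over $S$ shows that the objective equals $(g,\mathcal Lg)$, that $\mathcal L$ is symmetric, and that $\langle\mathcal Lg\rangle=0$. The proof of theorem 2 uses nothing else. ∎

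## 4 An Application to Complex Cells

Equation 3.2 shows that a function is an eigenfunction of $\mathcal D$ if every uniform motion makes its output oscillate harmonically, at a frequency that does not depend on the input. Following Wiskott (2003), Sprekeler and Wiskott (2011, section 4.5) used such oscillations to interpret receptive fields that they had obtained from a partial differential equation. With equation 3.2, their interpretation becomes a proof.

### 4.1 Assumptions

The inputs are real images $x(\mathbf r)$ on $\mathbb R^2$ that are square-integrable together with their gradients. They are translated, rotated with angular velocity $\omega$, and zoomed with logarithmic velocity $\zeta$. All velocities have finite second moments. Let $\hat x$ be the Fourier transform of $x$, and let $(k,\phi)$ be the polar coordinates of the wave vector $\mathbf k$. For real $q$ and even integers $m$, set

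$$\psi_{q,m}[x]=\int e^{i(q\ln k+m\phi)}\,k^2\,|\hat x(\mathbf k)|^2\,\mathrm d^2k. \tag{4.1}$$

These are Fourier–Mellin coefficients of the power spectrum, a construction familiar from pattern recognition (Casasent & Psaltis, 1976). For odd $m$ the integral would vanish, because the power spectrum is even.

### 4.2 Translation-Invariant Eigenfunctions

**Theorem 3.** *Under the assumptions of section 4.1, $\psi_{q,m}$ is translation invariant, and for every image $x$,*

$$(\mathcal D\psi_{q,m})[x]=\big\langle(m\omega-q\zeta)^2\big\rangle\,\psi_{q,m}[x]. \tag{4.2}$$

**Proof.** Let $S$ combine a translation, a rotation $R_\theta$, and a zoom by a factor $z$. The power spectrum of $Sx$ at $\mathbf k$ is $z^4|\hat x(\mathbf k')|^2$, where $\mathbf k'=zR_{-\theta}\mathbf k$. Since $z^4k^2\,\mathrm d^2k=k'^2\,\mathrm d^2k'$, changing variables gives

$$\psi_{q,m}[Sx]=e^{i(m\theta-q\ln z)}\,\psi_{q,m}[x].$$

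Along a uniform motion, $\theta=\omega h$ and $\ln z=\zeta h$. Differentiate twice in $h$ and average over the velocities. ∎

If $\langle\omega\zeta\rangle=0$, the functions $\psi_{\pm q,\pm m}$ share the eigenvalue $m^2\langle\omega^2\rangle+q^2\langle\zeta^2\rangle$. Their linear combinations include the real functions that weight the power spectrum by

$$k^2\,\begin{Bmatrix}\cos\\ \sin\end{Bmatrix}(q\ln k)\;\begin{Bmatrix}\cos\\ \sin\end{Bmatrix}(m\phi). \tag{4.3}$$

Up to labeling and normalization, these are the receptive fields and eigenvalues of Sprekeler and Wiskott (2011, equations 4.11–4.14).

Theorem 3 asserts only the eigenvalue relation, which requires no invariant ensemble. Zoom multiplies image power by $z^2$, so no probability distribution on nonzero square-integrable images is exactly zoom invariant. Reading these eigenfunctions as optimal for actual image data is an idealization, as it is in the original article.

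## 5 Discussion

### 5.1 Comparison with the Original Proof

From the original derivation we have kept the chain rule, equation 3.1. It corresponds to their theorem 1 and gives the velocities and generators their meaning. The orthogonality of the representation, the anti-self-adjointness theorem, and the chain of identities 3.19–3.27 are replaced by one substitution and a limit. The substitution is the finite counterpart of anti-self-adjointness, and it holds by the definition of invariance. The symmetry of $\mathcal D$ needs no separate argument, and no spectral theorem is used.

For the receptive fields, one change of variables replaces the derivation of three generators, their transfer to Fourier space, and the solution of a partial differential equation.

### 5.2 Existence of Solutions

If $J\le\dim\mathcal F_0<\infty$, a solution exists by compactness. A solution also exists if $\mathcal F_0$ has a complete orthonormal sequence of eigenfunctions $e_n$ with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. In that case, theorem 1 and Parseval's identity give $\Delta(g)=\sum_n\lambda_n(g,e_n)^2$, so $e_1,\dots,e_J$ is a solution.

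In general, the existence hypothesis cannot be dropped, even if $\mathcal D$ has a smallest eigenvalue. Let $\mathbf x=(\nu,\varphi,\theta)$ be uniformly distributed, with $\nu\in[0,1]$ and two angles $\varphi$ and $\theta$. Let it move at unit velocity according to $S_h\mathbf x=(\nu,\varphi+\nu h,\theta+h)$. Take $\mathcal F$ to be spanned by $\cos\theta$, $\sin\theta$, and all functions $a(\nu)\cos\varphi$ and $a(\nu)\sin\varphi$ with continuous $a$. Assumptions 1 to 3 hold. The operator $\mathcal D$ fixes the first two functions and multiplies the others by $\nu^2$, so its only eigenvalue is 1. Concentrating $a$ near $\nu=0$ nevertheless gives admissible functions with arbitrarily small $\Delta$-values, and the infimum 0 is not attained. Theorem 2 thus covers every case, under the original assumptions, in which there are optimal functions to describe.

## References

Berkes, P., & Wiskott, L. (2005). Slow feature analysis yields a rich repertoire of complex cell properties. *Journal of Vision, 5*(6), 579–602.

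Böhmer, W., Grünewälder, S., Shen, Y., Musial, M., & Obermayer, K. (2013). Construction of approximation spaces for reinforcement learning. *Journal of Machine Learning Research, 14*, 2067–2118.

Casasent, D., & Psaltis, D. (1976). Position, rotation, and scale invariant optical correlation. *Applied Optics, 15*(7), 1795–1799.

Courant, R., & Hilbert, D. (1989). *Methods of mathematical physics* (Vol. 1). New York: Wiley.

Fill, J. A. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Annals of Applied Probability, 1*(1), 62–87.

Franzius, M., Sprekeler, H., & Wiskott, L. (2007). Slowness and sparseness lead to place, head-direction, and spatial-view cells. *PLoS Computational Biology, 3*(8), e166.

Saloff-Coste, L. (2001). Probability on groups: Random walks and invariant diffusions. *Notices of the American Mathematical Society, 48*(9), 968–977.

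Schüler, M., Seabrook, E., & Wiskott, L. (2025). *Slow feature analysis on Markov chains from goal-directed behavior.* arXiv:2506.01145.

Seabrook, E., & Wiskott, L. (2024). *What is the relation between slow feature analysis and the successor representation?* arXiv:2409.16991.

Sprekeler, H. (2011). On the relation of slow feature analysis and Laplacian eigenmaps. *Neural Computation, 23*(12), 3287–3302.

Sprekeler, H., & Wiskott, L. (2011). A theory of slow feature analysis for transformation-based input signals with an application to complex cells. *Neural Computation, 23*(2), 303–335.

Wiskott, L. (2003). Slow feature analysis: A theoretical analysis of optimal free responses. *Neural Computation, 15*(9), 2147–2177.

Wiskott, L., & Sejnowski, T. (2002). Slow feature analysis: Unsupervised learning of invariances. *Neural Computation, 14*(4), 715–770.
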